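\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A uniform error bound for Wigner's surmise at all $\beta\ge1$,\\
and for its nonextensive generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution function of the limiting bulk level spacing of the
$\beta$-ensembles is shown to differ from Wigner's surmise by at most $0.02$,
for every real $\beta\ge1$. In the convex order, the exact law is broader than
the surmise for $1\le\beta\le2$ and narrower for $\beta\ge6$. The error bound
carries over to the bulk spacings of large real, complex or quaternion
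matrices whose density depends only on $\Tr H^2$, once the surmise is given
the appropriate random scale. For Tsallis' entropy this justifies the known
two-dimensional formula. For Kaniadakis' entropy it leads to a different
two-dimensional ensemble, whose spacing distribution is found explicitly.
\end{abstract}

\section{Introduction}

In 1957 Wigner \cite{wigner} published a guess for the distribution of
nearest-neighbor spacings (NNS) of nuclear levels. For a repulsion exponent
$\beta$ and unit mean spacing, his surmise takes the form
\begin{equation}
Q_\beta(s)=\frac{2b^{\alpha}}{\Gamma(\alpha)}\,s^{\beta}e^{-bs^2},\qquad
\alpha=\frac{\beta+1}{2},\qquad
b=\frac{\Gamma(\alpha+\frac12)^2}{\Gamma(\alpha)^2}.
\end{equation}
It is exact for Gaussian matrices of dimension two. Random-matrix theory
(RMT) is mainly concerned with large matrices, whose bulk levels converge to
the $\mathrm{Sine}_\beta$ process \cite{vv09}. We normalize this process to
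unit density and write $E_\beta(s)$ for the probability that an interval of
length $s$ is empty. The exact NNS density is $P_\beta=E_\beta''$. Gaudin
\cite{gaudin} computed $P_1$ and found it very close to $Q_1$. The same was
later found for $\beta=2$ and $4$ \cite{mehta,dietz,bornemann}. The surmise is
now also used at other values of $\beta$, for example for terrace widths on
crystal surfaces \cite{einstein}.

Nonextensive RMT relies on this agreement. Balian \cite{balian} obtained the
Gaussian ensembles by maximizing Shannon's entropy at a fixed mean of
$\Tr H^2$. Tsallis' entropy was substituted in Refs.\ \cite{toscano,bertuola},
and Kaniadakis' entropy by Abul-Magd \cite{abul}; see also \cite{abul12}. In
Ref.\ \cite{abul} the NNS distribution is calculated for $2\times2$ matrices,
and the accuracy of Wigner's surmise is the reason given for applying it to
large ones.

For $\beta=1,2,4$ this accuracy is known from the numerical evaluation of
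Fredholm determinants and Painlev\'e functions. Forrester and Witte \cite{fw}
cast the latter in a form that resembles the surmise. For general $\beta$
there are simulations \cite{lecaer}, and Valk\'o and Vir\'ag \cite{vv10}
proved that
\begin{equation}\label{vv}
\log E_\beta(s)=-\frac{\beta\pi^2}{16}s^2+\frac{(\beta-2)\pi}{4}s+O(\log s),
\qquad s\to\infty .
\end{equation}
Johnston \cite{johnston} recently showed that $P_\beta$ is log-concave, and he
reports the same result for $P_\beta(s)/s^\beta$ from Ref.\ \cite{anon}. These
properties do not force $P_\beta$ to be near $Q_\beta$ at typical spacings. We
know of no earlier proof that the error is small for a continuum of values of
$\beta$. The present paper gives one.

\begin{theorem}\label{main}
For every real $\beta\ge1$,
\[
d_\beta:=\sup_{x>0}\left|\int_0^x\bigl[P_\beta(s)-Q_\beta(s)\bigr]ds\right|
\le0.02 .
\]
\end{theorem}

Both laws concentrate in a window of width $\beta^{-1/2}$ as
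$\beta\to\infty$, and the bound compares them inside that window. It does not
extend down to $\beta=0$, where the Poisson law and the half-normal law $Q_0$
differ by about $0.08$.

The proof shows that the logarithmic derivative of $P_\beta(s)/s^\beta$ with
respect to $s^2$ varies slowly. Section 2 derives moment relations for the
levels around a gap. Section 3 uses them to control this derivative, and to
find the direction of the error for $1\le\beta\le2$ and $\beta\ge6$. Section 4
proves Theorem \ref{main}, and Section 5 treats the generalized entropies. The
only numerical input consists of bounds on explicit functions of one variable,
chiefly Eqs.\ (\ref{num1}) and (\ref{num2}). We assume $\beta\ge1$ throughout.

\section{Levels around a gap}

In this section we work with the circular ensemble of $N=n+2$ levels, whose
density is proportional to $\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^\beta$. At
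unit density it converges to $\mathrm{Sine}_\beta$ \cite{ks,nakano}. Put
$\epsilon=\pi/N$ and fix two adjacent levels at the angles $\pm\epsilon s$, so
that their unfolded spacing is $s$. Let
\[
u=\epsilon^{-2}\tan^2(\epsilon s/2),\qquad \xi_i=\epsilon\cot(\phi_i/2).
\]
Note that $u\to s^2/4$ as $N\to\infty$. The other $n$ levels have the density
\begin{equation}\label{dens}
\frac1{Z(u)}\prod_{i<j}|\xi_i-\xi_j|^\beta
\prod_i(\xi_i^2+\epsilon^2)^{-\beta(n+1)/2-1}(1-u\xi_i^2)_+^\beta ,
\end{equation}
and the NNS density of the ensemble is
\begin{equation}\label{PN}
P_{\beta,N}(s)=c_{\beta,N}\left(\frac{\sin\epsilon s}{\epsilon}\right)^\beta
(1+u\epsilon^2)^{-\beta n}\,\frac{Z(u)}{Z(0)} .
\end{equation}
The Morris integral \cite[Ch.\ 4]{forrester} gives
\[
c_{\beta,N}=\frac{N-1}{N}\left(\frac{2\pi}{N}\right)^\beta
\frac{\Gamma(1+\beta/2)^3\,\Gamma(1+\beta(N+1)/2)}
{\Gamma(1+\beta)\Gamma(1+3\beta/2)\,\Gamma(1+\beta(N-1)/2)},
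\]
which tends to
\begin{equation}
c_\beta=(\pi\beta)^\beta
\frac{\Gamma(1+\beta/2)^3}{\Gamma(1+\beta)\Gamma(1+3\beta/2)} .
\end{equation}

We denote averages over (\ref{dens}) by $\av{\cdot}$ and set
\[
p_k=\sum_i\xi_i^k,\qquad \tilde p_k=\sum_i\frac{\xi_i^k}{1-u\xi_i^2},\qquad
M_k=\av{p_k},\qquad B=\av{p_1p_3}.
\]
Three standard tools will be used.

The first is the set of loop equations \cite{johansson}. The density
(\ref{dens}) is Lipschitz and has compact support. Integration by parts
therefore gives, for a polynomial $\Phi$ and $k\ge1$,
\begin{equation}\label{loop}
\av{\Lambda_k\Phi}=\Bigl\langle\sum_i(\xi_i^2+\epsilon^2)\xi_i^{k-1}
\partial_i\Phi\Bigr\rangle ,
\end{equation}
where
\[
\Lambda_k=2\beta(1+u\epsilon^2)\tilde p_k+(k-1)\Bigl(\frac\beta2-1\Bigr)p_k
-\frac\beta2\sum_{j=1}^{k-1}p_jp_{k-j}-\epsilon^2\rho_{k-2}.
\]
Here $\rho_{-1}=0$ and, for $m\ge0$,
\[
\rho_m=(m+1)p_m+\beta\sum_{i<j}\frac{\xi_i^{m+1}-\xi_j^{m+1}}{\xi_i-\xi_j}
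=(m+1)\Bigl(1-\frac\beta2\Bigr)p_m+\frac\beta2\sum_{j=0}^mp_jp_{m-j}.
\]
Since $p_0=n$, we have $\epsilon^2\rho_0=\beta\pi^2/2+O(1/N)$. For $m\ge1$,
$\epsilon^2\rho_m$ is a polynomial in $p_1,\dots,p_m$ with coefficients
$O(1/N)$.

The second is the FKG inequality \cite{karlin}: increasing functions are
positively correlated under a log-supermodular density. The density
(\ref{dens}) is log-supermodular on $\xi_1<\dots<\xi_n$. The function
$\tilde p_1-p_1$ and the $p_j$ with $j$ odd are increasing, and they have mean
zero by symmetry. Together with (\ref{loop}) for $k=1$, this yields
\begin{equation}\label{fkg}
0\le2\beta\av{p_1p_j}\le2\beta(1+u\epsilon^2)\av{\tilde p_1p_j}
=j(M_{j+1}+\epsilon^2M_{j-1}),\qquad j\text{ odd}.
\end{equation}

The third is the Brascamp--Lieb inequality \cite{bl}, which states that
$\Var\Phi\le\av{\nabla\Phi\cdot(V'')^{-1}\nabla\Phi}$ for a density $e^{-V}$
with $V$ strictly convex on a convex set. We apply it to the ordered angles in
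$(\epsilon s,2\pi-\epsilon s)$. Every pair term is convex. The two fixed
levels contribute the diagonal matrix with entries
\[
\frac\beta4\left[\csc^2\frac{\phi_i-\epsilon s}2
+\csc^2\frac{\phi_i+\epsilon s}2\right]\ge\frac\beta2\csc^2\frac{\phi_i}2 .
\]
In the variables $\xi_i$ the result is
\begin{equation}\label{bl}
\Var\Phi\le\frac1{2\beta}\Bigl\langle\sum_i(\xi_i^2+\epsilon^2)
(\partial_i\Phi)^2\Bigr\rangle .
\end{equation}

We now bound the moments. Let $G=(\beta-2)p_2-\beta p_1^2$, so that
\begin{equation}\label{L2}
\Lambda_2=2\beta(1+u\epsilon^2)\tilde p_2+G/2-\epsilon^2\rho_0 .
\end{equation}
From $\av{\Lambda_2}=0$, $\tilde p_2\ge p_2$ and (\ref{fkg}) with $j=1$,
\begin{equation}\label{M2}
M_2\le\mu+O(1/N),\qquad \mu=\frac{2\beta\pi^2}{5(2\beta-1)} .
\end{equation}
Likewise, $\av{\Lambda_4}=0$ gives
$(7\beta-6)M_4\le2\beta B+\beta\av{p_2^2}+O(1/N)$. Up to $O(1/N)$, we have
$2\beta B\le3M_4$ by (\ref{fkg}) and $\beta\av{p_2^2}\le\beta M_2^2+2M_4$ by
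(\ref{bl}). Hence
\begin{equation}\label{M4}
M_4\le\frac{\beta\mu^2}{7\beta-11}+O(1/N),\qquad\beta\ge2 .
\end{equation}
The errors in (\ref{M2}) and (\ref{M4}) are uniform in $u>0$.

Finally, $|p_k|\le u^{1-k/2}p_2$ for $k\ge2$. Applying (\ref{bl}) to $p_2$ and
then to $p_1^2$ shows that $\av{p_2^2}$ and $\av{p_1^4}$ are bounded uniformly
in $N$ when $u$ stays in a compact subset of $(0,\infty)$.

\section{Gaussian rate}

In this section we write the exact law as a surmise whose Gaussian rate
depends on the spacing. Define
\begin{equation}
a_0=\frac{\beta\mu}4=\frac{\beta^2\pi^2}{20\beta-10},\qquad
a_-=\frac{\beta^2\pi^2}{20\beta-8},\qquad
e_\beta=\frac{(\beta-2)\,a_0^2}{4\beta(7\beta-11)} ,
\end{equation}
the last two for $\beta\ge2$.

\begin{theorem}\label{rate}
For $\beta\ge1$ there is a bounded, locally Lipschitz function $a$ on
$(0,\infty)$ such that
\begin{equation}\label{rep}
P_\beta(s)=c_\beta\,s^\beta\exp\left(-\int_0^{s^2}a(w)\,dw\right).
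\end{equation}
It has the following properties.
\begin{enumerate}
\item[(i)] It is nonincreasing if and only if $\beta\le2$.
\item[(ii)] If $\beta\ge2$, then $a_-\le a(w)\le a_0+e_\beta w$, and
$a'\le e_\beta$ almost everywhere.
\item[(iii)] If $\beta\ge6$, it is nondecreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Differentiating (\ref{dens}) gives $Z'/Z=-\beta\av{\tilde p_2}$ and
$d\av G/du=-\beta\Cov(G,\tilde p_2)$. Put
\begin{equation}\label{aN}
a_N(u)=\frac\beta4(1+u\epsilon^2)\av{\tilde p_2}
=\frac{2\epsilon^2\rho_0-\av G}{16},
\end{equation}
where the second form follows from (\ref{L2}). Equation (\ref{loop}) with
$k=2$ and $\Phi=G$ eliminates $\Cov(G,\tilde p_2)$ and leads to
\begin{equation}\label{key}
64(1+u\epsilon^2)\,a_N'(u)=4(\beta-2)M_4-4\beta B-\Var G+4\epsilon^2\av G .
\end{equation}

By Section 2, the $a_N$ are uniformly bounded and locally uniformly Lipschitz.
Along a subsequence, $a_N(w/4)$ thus converges locally uniformly to a function
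$a(w)$. By (\ref{PN}), $P_{\beta,N}$ converges, boundedly on bounded
intervals, to the right side of (\ref{rep}). An arc of unfolded length $s$ is
empty with probability $1-s+\int_0^s(s-x)P_{\beta,N}(x)dx$, and this tends to
$E_\beta(s)$. Equation (\ref{rep}) follows.

(i) For $\beta\le2$ the first three terms on the right of (\ref{key}) are
nonpositive, since $B\ge0$. The last term tends to zero, so $a$ is
nonincreasing. Conversely, if $a$ is nonincreasing, its limit at infinity is
$\beta\pi^2/16$ by (\ref{vv}). Then
$P_\beta(s)\le c_\beta s^\beta e^{-\beta\pi^2s^2/16}$, which contradicts the
linear term of (\ref{vv}) when $\beta>2$.

(ii) Equation (\ref{aN}) gives $M_2\le4a_N/\beta$ and
$16a_N\ge2\epsilon^2\rho_0-(\beta-2)M_2$. Hence $a\ge a_-$. By (\ref{key}) and
(\ref{M4}), $a_N'\le4e_\beta+O(1/N)$ uniformly in $u>0$. Now let $u\to0$ at
fixed $N$. Since $\beta\ge1$, dominated convergence shows that
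$\av{\tilde p_2-p_2}$ and $\av{(\tilde p_1-p_1)p_1}$ tend to zero. The
inequalities leading to (\ref{M2}) then become equalities, so that
$a_N(0+)=a_0+O(1/N)$. This proves (ii).

(iii) It suffices to show that $\liminf a_N'(u_N)\ge0$ whenever $u_N\to u>0$.
We pass to a subsequence along which all the averages below converge, and we
keep the same symbols for their limits. The terms containing $\epsilon$
disappear.

Let $C=\av{p_1^2p_2}$. By (\ref{bl}),
\[
\Var G\le\frac2\beta(\beta-2)^2M_4-4(\beta-2)B+2\beta C .
\]
Since $2\beta B\le3M_4$, the right side of (\ref{key}) is at least
\begin{equation}\label{goal}
(2\beta-20/\beta)M_4-2\beta C .
\end{equation}
To bound $C$ we use the combination
\[
\Lambda=\Lambda_1-u\Lambda_3=2\beta p_1-(\beta-2)up_3+\beta up_1p_2 ,
\]
which is a polynomial because $\tilde p_k-u\tilde p_{k+2}=p_k$. Testing it
against $p_1$ in (\ref{loop}) gives
\begin{equation}\label{i1}
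\av{\Lambda p_1}=2\beta\av{p_1^2}-(\beta-2)uB+\beta uC=M_2-uM_4 .
\end{equation}
The relation $\av{\Lambda_4-u\Lambda_6}=0$ reads
\begin{equation}\label{i2}
\av{p_2^2}=\Bigl(7-\frac6\beta\Bigr)M_4-2B-\Bigl(5-\frac{10}\beta\Bigr)uM_6
+u\av{2p_2p_4+2p_1p_5+p_3^2}.
\end{equation}
Testing $\Lambda$ against itself, and then using (\ref{i2}), we find
\begin{align}
\av{\Lambda^2}&=\Bigl\langle\sum_i\xi_i^2(1-u\xi_i^2)
\bigl[2\beta-3(\beta-2)u\xi_i^2+\beta up_2+2\beta up_1\xi_i\bigr]\Bigr\rangle
\nonumber\\
&=2\beta(M_2+uM_4)+\beta u^2\av{p_2p_4+p_3^2}-(2\beta-4)u^2M_6 .\label{i3}
\end{align}
From (\ref{fkg}), (\ref{bl}) and $uM_8\le M_6$,
\[
\av{p_1p_5}\le\frac{5M_6}{2\beta},\qquad
\av{p_3^2}\le\frac{9M_6}{2\beta},\qquad
u\Cov(p_2,p_4)\le\frac4\beta\sqrt{M_4\cdot uM_6}.
\]
We insert these bounds in (\ref{i2}) and (\ref{i3}) and maximize over $uM_6$.
For $\beta\ge6$ the outcome is
\begin{align*}
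M_2^2&\le2uM_2M_4+\left[7-\frac6\beta+\frac{32}{\beta(10\beta-39)}\right]M_4
\le2uM_2M_4+7M_4,\\
\frac{\av{\Lambda^2}}{2\beta}&\le
M_2+\left[1+\frac4{\beta(4\beta-17)}\right]uM_4+\frac{u^2}2M_2M_4 .
\end{align*}
The last bracket is less than $1.1$.

We claim that
\begin{equation}\label{claim}
M_2-2\beta\av{p_1^2}\le4uM_4 .
\end{equation}
This is trivial if $M_2\le4uM_4$. Otherwise $x=uM_4/M_2<1/4$, and the first of
the two bounds above gives $uM_2\le7x/(1-2x)\le14x$. The second bound,
(\ref{i1}) and the Cauchy--Schwarz inequality then give
\[
\frac{2\beta\av{p_1^2}}{M_2}\ge
\frac{2\beta\av{\Lambda p_1}^2}{M_2\av{\Lambda^2}}\ge
\frac{(1-x)^2}{1+1.1x+7x^2}\ge1-4x .
\]
The last step amounts to $0.9x-1.6x^2+28x^3\ge0$. This proves (\ref{claim}).

Equations (\ref{i1}) and (\ref{claim}) imply $\beta C\le(9/2-3/\beta)M_4$.
Thus (\ref{goal}) is at least $(2\beta-9-14/\beta)M_4$, which is nonnegative
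for $\beta\ge6$.
\end{proof}

\begin{corollary}
Let $h$ be a convex function of at most polynomial growth on $[0,\infty)$.
Then $\int hP_\beta\ge\int hQ_\beta$ for $1\le\beta\le2$, and
$\int hP_\beta\le\int hQ_\beta$ for $\beta\ge6$.
\end{corollary}

\begin{proof}
In the first case $\log(P_\beta/Q_\beta)$ is convex in $s^2$, so the set where
$P_\beta<Q_\beta$ is an interval. Subtract from $h$ an affine function so that
the difference is nonpositive on this interval and nonnegative outside it.
This does not change $\int h(P_\beta-Q_\beta)$, because the masses and the
means agree, and the integrand becomes nonnegative. (Equality of the means
also rules out an unbounded interval.) In the second case the logarithm is
concave, and the roles of $P_\beta$ and $Q_\beta$ are exchanged.
\end{proof}

\section{Wigner's surmise}

This section proves Theorem \ref{main} in three ranges of $\beta$. Under
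$Q_\beta$ the variable $z=bs^2$ has the gamma density
$g(z)=z^{\alpha-1}e^{-z}/\Gamma(\alpha)$. We write $\E$ for averages over $g$
and regard $r=P_\beta/Q_\beta$ as a function of $z$. Both laws have unit mass
and unit mean, so $\psi=r-1$ satisfies
\begin{equation}\label{orth}
\E\psi=\E\bigl[\psi\sqrt z\,\bigr]=0 .
\end{equation}

\subsection*{The range $1\le\beta\le2$}

Here $\psi$ is convex by Theorem \ref{rate}(i). The next lemma shows that its
value at the origin controls the whole error.

\begin{lemma}
Let $\alpha\ge1$, and let $\psi$ be convex on $[0,\infty)$, with a finite slope
at $0$. If $\psi$ satisfies (\ref{orth}), then
$|\E[\psi1_{z\le y}]|\le\alpha^2\psi(0)/e$ for all $y$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $g$, $\bar F=1-F$ and
$k_\alpha(x)=\E(z-x)_+$. Weighting by $\sqrt z$ changes $\alpha$ into
$\alpha+\frac12$. Therefore the functions
\[
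\psi_x(z)=(z-x)_+-k_\alpha(x)-\lambda(z-\alpha),\qquad
\lambda=2\bigl[k_{\alpha+1/2}(x)-k_\alpha(x)\bigr]\in(0,1),
\]
satisfy (\ref{orth}), and no nonzero affine function does. It follows that
$\psi=\int\psi_x\,\psi''(dx)$, so it suffices to treat $\psi_x$.

The function $\psi_x$ is negative on an interval $(z_1,z_2)$ containing $x$
and nonnegative elsewhere. Its partial integrals lie between $-R$ and $L$,
where $L$ and $R$ are its integrals over $z<z_1$ and $z>z_2$. Since
$z_1=\alpha-k_\alpha(x)/\lambda\le\alpha$,
\[
\frac L{\psi_x(0)}=\E\Bigl(1-\frac z{z_1}\Bigr)_+\le
\E\Bigl(1-\frac z\alpha\Bigr)_+
=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}\le\frac1e .
\]

To estimate $R$, we compute $k_{\alpha+1/2}$ by adding to $z$ an independent
gamma variable of shape $\frac12$. With $q=xg(x)/\alpha$, this gives
\[
\lambda=\bar F(x)+\omega q,\qquad
\omega=\frac2{\sqrt\pi}\int_0^1\!\!\int_0^\infty
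\frac{\alpha(1-t)^{\alpha-1}\,ve^{-v}}{\sqrt{v+xt}}\,dv\,dt .
\]
Clearly $\omega\le1$, and Jensen's inequality gives
$\omega\ge\omega_0:=\sqrt{8/[\pi(4+x)]}$. Moreover
$k_\alpha(x)=\alpha q+(\alpha-x)\bar F(x)$. For $\alpha\ge1$ the hazard rate
$g/\bar F$ increases to $1$, so $g\le\bar F$ and $k_\alpha\le\alpha\bar F$.
Using also $k_\alpha'=-\bar F$, we obtain
\begin{gather*}
\psi_x(0)=x\bar F(x)-(1-\omega)xg(x)\ge\omega x\bar F(x),\\
R=(1-\lambda)k_\alpha(z_2)\le(1-\lambda)\,\alpha\bar F(x)\,
e^{-(z_2-x)/\alpha}.
\end{gather*}
Next, $F(x)\le1-e^{-x}$ and
\[
\frac{F(x)}q=\int_0^1\alpha(1-t)^{\alpha-1}e^{xt}dt\le
\Omega:=\frac{e^x-1}x .
\]
As $1-\lambda=F(x)-\omega q$, it follows that
\begin{gather*}
\frac{1-\lambda}{\omega x}\le c(x):=\frac{1-e^{-x}}{\omega_0x}-e^{-x},\\
z_2-x=\frac{\alpha(1-\omega)+\omega x}{F(x)/q-\omega}
\ge\frac{1-\omega+\omega x}{\Omega-\omega}
\ge\Delta(x):=\frac{1-\omega_0+\omega_0x}{\Omega-\omega_0}.
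\end{gather*}
The middle fraction increases with $\omega$ because $(1-x)\Omega\le1$. The
elementary functions $c$ and $\Delta$ contain no parameter, and they satisfy
\begin{equation}\label{num1}
c(x)\le0.54,\qquad c(x)e^{-\Delta(x)}\le0.34 .
\end{equation}
The two maxima are $0.538$ near $x=1.5$ and $0.338$ near $x=4$. Since
$1-1/\alpha\le\log\alpha$,
\[
\frac R{\psi_x(0)}\le\alpha ce^{-\Delta/\alpha}
\le0.34\,\alpha\left(\frac{0.54}{0.34}\right)^{1-1/\alpha}\le\frac{\alpha^2}e .
\qedhere
\]
\end{proof}

It remains to bound $\psi(0)$. With $k=\beta/2$, Eq.\ (\ref{rep}) and the
duplication formula give
\[
r(0)=\frac{\sqrt\pi}2\,
\frac{(\pi k)^{2k}\,\Gamma(1+k)^{1-2k}\,\Gamma(k+\frac12)^{2k+1}}{\Gamma(1+3k)} .
\]
The integral representations of the digamma and trigamma functions show that
$d^2\log r(0)/dk^2$ is the Laplace transform of
\[
\left[\tanh\frac t4-\frac{t/4}{\cosh^2(t/4)}\right]
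+\left[1+\frac t2\Bigl(\coth\frac t4-\coth\frac t6\Bigr)\right].
\]
Both brackets are nonnegative, the second because $\coth x-1/x$ increases.
Hence $r(0)$ is convex in $\beta$. It equals $\pi/3$ at $\beta=1$ and
$\pi^4/96$ at $\beta=2$, so that $\psi(0)\le0.0472-0.065(\alpha-1)$. The lemma
now gives
\[
d_\beta\le\frac1e\max_{1\le\alpha\le3/2}\alpha^2(0.1122-0.065\alpha)<0.0183 .
\]

\subsection*{The range $2\le\beta\le6$}

Let $\varphi=\log r$, so that $\varphi'(z)=1-a(z/b)/b$. By Theorem
\ref{rate}(ii),
\begin{equation}\label{slope}
-U(z)\le\varphi'(z)\le\theta_0,\qquad\theta_0=1-\frac{a_-}b,\qquad
U(z)=\frac{a_0}b-1+\frac{e_\beta}{b^2}z .
\end{equation}
The variable $\sqrt z$ has variance $\alpha-b$. Its squared correlation with
$z$ is $\varrho^2=b/[4\alpha(\alpha-b)]$, and the maximum of its density is
$m=2(\beta/2e)^{\beta/2}/\Gamma(\alpha)$. These explicit functions of $\beta$
satisfy, on $[2,6]$,
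\begin{equation}\label{num2}
\begin{gathered}
\theta_0\le0.035,\qquad\sqrt\alpha\,\theta_0\le0.052,\qquad
\sqrt\alpha\,U\Bigl(\frac{\alpha+1}{0.93}\Bigr)\le0.052,\\
\frac{e_\beta\sqrt{\alpha(\alpha+1)}}{0.93\,b^2}\le0.024,\qquad
\varrho^2\ge0.93,\qquad m\sqrt{\alpha-b}\le0.41 .
\end{gathered}
\end{equation}
To three decimals, their extreme values are $0.034$, $0.050$, $0.051$,
$0.023$, $0.936$ and $0.397$.

Put $\chi^2=\E\psi^2$ and $J=\E[z\psi'^2]$. Both are finite by (\ref{slope}).
If $\psi_j$ are the coefficients of $\psi$ in the orthonormal Laguerre basis,
then $J=\sum j\psi_j^2$. By (\ref{orth}), $\psi_0=0$ and
$\psi_1^2\le(1-\varrho^2)\chi^2$. Hence
\begin{equation}\label{low}
J\ge2\chi^2-\psi_1^2\ge1.93\chi^2 .
\end{equation}

For an upper bound on $J=\E[zr^2\varphi'^2]$, integration by parts gives
\[
\E[(z-\alpha)r^2]=2\E[zr^2\varphi']\le0.07\,\E[zr^2],
\]
so that $\E[zr^2]\le\alpha(1+\chi^2)/0.93$. Since $r^2e^{-0.07z}$ is
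nonincreasing, the probability density proportional to $zr^2g$ is
stochastically dominated by a gamma variable $Y$ of shape $\alpha+1$ and rate
$0.93$. Set $\theta=0.052/\sqrt\alpha$ and $\sigma=0.024/\sqrt\alpha$. Then
$|\varphi'|\le\max(\theta,U)$, which is nondecreasing in $z$. By (\ref{num2}),
$U(Y)$ has mean at most $\theta$ and variance at most $\sigma^2$. Let $V$ be
$U(Y)$ shifted upwards to have mean $\theta$. Then
\[
\E\max(\theta,V)^2\le\frac{\theta^2+\E V^2+\E|V^2-\theta^2|}2
\le\theta^2+\frac{\sigma^2}2+\frac\sigma2\sqrt{4\theta^2+\sigma^2}
\le\frac{0.00428}\alpha .
\]
Thus $J\le0.00428(1+\chi^2)/0.93$. With (\ref{low}) this gives $\chi\le0.049$.

Finally, fix $y$ and let $v=F(y)\bar F(y)\le1/4$. As the density of $\sqrt z$
is at most $m$, its conditional means on $z>y$ and on $z\le y$ differ by at
least $1/(2m)$. The part of $1_{z\le y}$ orthogonal to $1$ and $\sqrt z$
therefore has squared norm at most
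\[
v-\frac{v^2}{4m^2(\alpha-b)}\le v-1.44v^2\le0.16 .
\]
By (\ref{orth}), $d_\beta\le0.4\chi\le0.0196$.

\subsection*{The range $\beta\ge6$}

Now $0\le a'\le e_\beta$. Choose $w_0$ with $w_0a(w_0)=\alpha$, and let
$\tilde Q$ be the density proportional to $s^\beta e^{-a(w_0)s^2}$. In this
subsection $z=a(w_0)s^2$, which has density $g$ under $\tilde Q$. Taylor's
formula at $w_0$ and the bound $a\ge a_-$ give
\[
P_\beta=\tilde Q\,\frac{1-D}{1-\E D},\qquad
0\le D\le\min\left\{1,\;\tau\frac{(z-\alpha)^2}\alpha\right\},
\]
where
\[
\tau=\frac{\alpha e_\beta}{2a_-^2}
=\frac{(\beta-2)(\beta+1)}{16\beta(7\beta-11)}
\left(\frac{10\beta-4}{10\beta-5}\right)^2\le0.0098 .
\]
Hence the distribution functions of $P_\beta$ and $\tilde Q$ differ by at most
$\E D\le\tau$.

The density $\tilde Q$ is a dilation of $Q_\beta$. Let $\ell$ be the ratio of
the means of $P_\beta$ and $\tilde Q$. We have $\E\sqrt z=\sqrt b$,
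$\E(z-\alpha)^4=3\alpha^2+6\alpha$, and $b\ge\alpha-\frac14$ \cite{watson}. The
Cauchy--Schwarz inequality then gives
\[
|\ell-1|=\frac{\bigl|\E[D(\sqrt{z/b}-1)]\bigr|}{1-\E D}
\le\frac\tau{1-\tau}\sqrt{\frac{3+6/\alpha}{4\alpha-1}}\le0.006 .
\]
By Stirling's inequality, $\sup_ssQ_\beta(s)\le\sqrt{2\alpha/\pi}$. Since
$\alpha\ge7/2$, the dilation changes the distribution function by at most
$|\log\ell|\sqrt{2\alpha/\pi}\le0.92\tau$. Therefore
$d_\beta\le1.92\tau<0.019$, and Theorem \ref{main} is proved. \qed

\section{Kaniadakis' entropy}

In this section we return to nonextensive RMT. Let $\beta=1,2$ or $4$, and let
$H_N$ be a self-adjoint $N\times N$ matrix with real, complex or quaternion
entries, respectively. It has $d=N+\beta N(N-1)/2$ real parameters. Each
entropy considered in Ref.\ \cite{abul} leads to a density that depends only
on $\Tr H_N^2$. Fix indices $k_N$ such that $k_N/N$ stays away from $0$ and
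$1$, and let $s_N$ be the $k_N$-th spacing. As in Ref.\ \cite{abul}, spacings
are scaled by a constant common to the whole ensemble.

\begin{theorem}\label{ent}
Let $\beta\in\{1,2,4\}$. There are constants $\sigma_N>0$ such that, for every
sequence of densities depending only on $\Tr H_N^2$,
\[
\limsup_{N\to\infty}\;\sup_{x>0}
\bigl|\Pr(s_N\le\sigma_Nx)-\Pr(R_NX\le x)\bigr|\le0.02 .
\]
Here $R_N=(\Tr H_N^2)^{1/2}$, and $X$ is independent of $R_N$ with density
$Q_\beta$.
\end{theorem}

\begin{proof}
The matrix $H_N/R_N$ is uniform on a sphere and independent of $R_N$. Its law
is thus the same as in the Gaussian ensemble. In that ensemble
$R_N/\E R_N\to1$ in probability, and a normalized bulk spacing of prescribed
index converges in law to $P_\beta$ (\cite{ey,vv09}; see
\cite[Sec.\ 1.3]{johnston}). For suitable $\sigma_N$, the distribution
function of $s_N/(\sigma_NR_N)$ therefore converges uniformly to that of
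$P_\beta$. We condition on $R_N$ and apply Theorem \ref{main}.
\end{proof}

The product $R_NX$ is the spacing of a $2\times2$ Gaussian matrix multiplied
by $R_N$. A two-dimensional calculation is thus justified for any entropy,
provided that the random scale is taken from the large matrix.

For Tsallis' entropy with $q>1$, fix $\nu=2/(q-1)-d>0$. Up to a constant,
$R_N^2$ is a ratio $\gamma_{d/2}/\gamma_{\nu/2}$ of independent gamma
variables. After rescaling, $R_N$ tends to $\gamma_{\nu/2}^{-1/2}$. For
$\beta=1$ the limiting probability of a spacing larger than $s$ is then within
$0.02$ of $(1+\mathrm{const}\cdot s^2)^{-\nu/2}$. This is the two-dimensional
formula with a shifted index, as described in Ref.\ \cite{abul}.

For Kaniadakis' entropy the density is proportional to $e^{-\vartheta/\kappa}$,
where $\sinh\vartheta=\kappa\eta\Tr H_N^2$ and $\eta$ is a Lagrange multiplier
\cite{abul}. It is normalizable when $\nu=2/\kappa-d>0$, and we keep $\nu$
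fixed. In polar coordinates, $t=e^{-2\vartheta}$ has a density proportional to
\[
t^{\nu/4-1}(1-t)^{d/2-1}(1+t),\qquad0<t<1 .
\]
Hence $td/2$ tends in law to $\gamma_{\nu/4}$. Since $R_N$ is proportional to
$t^{-1/4}(1-t)^{1/2}$, the rescaled $R_N$ tends to $\gamma_{\nu/4}^{-1/4}$. Its
mean is finite for $\nu>1$. For such $\nu$ and $\beta=1$, let $S_{\rm K}$ be
the limiting spacing, scaled to unit mean. Theorem \ref{ent} gives
\begin{equation}\label{kan}
\left|\Pr(S_{\rm K}>s)-\frac2{\Gamma(\nu/4)}\int_0^\infty
y^{\nu/2-1}e^{-y^2-\zeta s^2y}\,dy\right|\le0.02,\qquad
\zeta=\frac{\pi\,\Gamma(\frac{\nu-1}4)^2}{4\,\Gamma(\frac\nu4)^2},
\end{equation}
for all $s>0$. The $2\times2$ ensemble behind this formula has a density that
is an entire function of $\Tr H^2$. The $\kappa$-exponential has branch
points, so this ensemble is not the Kaniadakis ensemble for any $\kappa>0$.

\section{Comparison with numerical results}

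The table compares the exact laws with the surmise in the three classical
cases. The exact variances are numerical values \cite{mehta,bornemann}; they
were not used above.
\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{coefficient of $s^\beta$}&\multicolumn{2}{c}{variance}\\
$\beta$&exact&surmise&exact&surmise\\\hline
1&1.645&1.571&0.2855&0.2732\\
2&3.290&3.242&0.1800&0.1781\\
4&11.545&11.597&0.1041&0.1045
\end{tabular}
\end{center}
The coefficients $3.290$ and $3.242$ are quoted in Ref.\ \cite{abul} as
evidence for the surmise. The lemma of Section 4 shows that, for
$1\le\beta\le2$, such a comparison does bound the error at every spacing. The
actual errors in the three classical cases are well below $0.02$, and we do
not claim that this constant is optimal.

The variances for $\beta=1,2$ are ordered as the corollary requires. Those for
$\beta=4$ are already in the order that we have proved only for $\beta\ge6$.
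Solving the loop equations formally at $u=0$ and $N=\infty$ gives
\[
a'(0)=\frac{2(\beta-4)\,a_0^2}{7(2\beta-3)(5\beta-2)},\qquad\beta>\tfrac32 .
\]
This suggests that the true threshold in Theorem \ref{rate}(iii) is $\beta=4$.
We have not proved it.

\section{Conclusion}

Wigner's surmise reproduces the distribution function of the limiting bulk
spacing to within $0.02$ for every $\beta\ge1$. The reason is that the
Gaussian rate of the exact law changes only through fourth-order moments of
the inverse distances to the other levels, Eq.\ (\ref{key}). Level repulsion
keeps this change small for $\beta\ge2$. For $1\le\beta\le2$ the change has a
fixed sign, and the coefficient at the origin controls its effect. The exact
law is broader than the surmise for $1\le\beta\le2$ and narrower for
$\beta\ge6$. The direction of the error between these ranges is left open. The
same error bound holds in the bulk of large nonextensive ensembles. It
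supports the two-dimensional Tsallis formula, and for Kaniadakis' entropy it
gives the surmise (\ref{kan}).

\end{document}
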